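# The worst-case Sonnevend curvature and a multiplicative Klee–Walkup theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Lambda(m,n)$ be the supremum of the total Sonnevend curvature of the central path over primal and dual strictly feasible linear optimization problems with $m$ equations and $n$ nonnegative variables. Mut and Terlaky showed that the step from $(m,n)$ to $(m+1,n+1)$ gains an additive constant, so that upper bounds need only be proved for $n=2m$. We determine $\Lambda$ up to logarithmic factors both for fixed $m$ and for $n=2m$. For fixed $m$, its order is exactly $n^{(m+1)/2}$ if $m$ is odd, and $n^{m/2+1/4}$ up to a polylogarithmic factor if $m$ is even. For fixed $m$, one step therefore multiplies the worst case by $n^{1/4+o(1)}$ or $n^{3/4+o(1)}$. For all $m<n$ we prove $\Lambda(m,n)=O(2^{n/2}\log n)$, which is tight up to the logarithm when $n=2m$. Hence the reduction to the case $n=2m$ needs only $O(\log\log n)$ additional variables.

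## 1 Introduction

We begin with the setting. Let $A\in\mathbb R^{m\times n}$ have rank $m$, where $1\le m<n$. The linear optimization (LO) problems
$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}\tag{1}$$
are said to have size $(m,n)$. We always assume that both are strictly feasible. Their central path consists of the feasible solutions with $xs=\mu\mathbf 1$, $\mu>0$. Products, quotients and inequalities of vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. The Sonnevend curvature [14] is
$$\mathcal K=\int_0^\infty\frac{\kappa(\mu)}{\mu}\,d\mu,\qquad \kappa(\mu)=\Big\|\mu\,\frac{dx}{d\mu}\,\frac{ds}{d\mu}\Big\|^{1/2}.$$
This integral governs the iteration count of predictor-corrector methods [12, 15]. Let $\Lambda(m,n)$ be the supremum of $\mathcal K$ over all problems of size $(m,n)$.

Following Klee and Walkup [10] and Deza et al. [9], Mut and Terlaky [13] showed how to enlarge a problem with a bounded dual feasible set from size $(m,n)$ to $(m+1,n+1)$ while adding an absolute constant to $\mathcal K$. For $n>2m$, repeated steps reach size $(n-m,2(n-m))$ with a gain of $\Omega(n-2m)$. They also obtained the lower bound $\Omega(n)$. This leaves open how much a step really gains, how much enlargement is needed, and how large the curvature is when $n=2m$.

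Our results are the following. For fixed $m$ and $n\to\infty$,
$$\Lambda(m,n)=\Theta(n^{(m+1)/2})\quad\text{if $m$ is odd},$$
$$\Omega(n^{m/2+1/4})\le\Lambda(m,n)\le O(n^{m/2+1/4}\log^{m+1}n)\quad\text{if $m$ is even}.$$
For all $m<n$, with an absolute constant,
$$\Lambda(m,n)=O\big(2^{n/2}e^{-(n-2m)^2/(8n)}\log n\big),$$
while $\Lambda(m,2m)\ge2^{m-7}$ for $m\ge3$. Consequently, the passage to size $(n-m,2(n-m))$ multiplies the worst case by $\Omega(2^{(n-2m)/2}/\log n)$. Corollary 3.13 collects the consequences.

Much has been learned since [13]. Allamigeon, Benchimol, Gaubert and Joswig [1] found central paths that force exponentially many iterations. Allamigeon, Gaubert and Vandame [3] obtained $2^m-1$ iterations with $2m$ inequalities in dimension $m$, so the order of our lower bound for $n=2m$ should be credited to them.

For upper bounds, Monteiro and Tsuchiya [12] bounded $\mathcal K$ by a condition number of $A$. Allamigeon, Dadush, Loho, Natura and Végh [2] gave a method whose iteration count is $O(\sqrt n\log n)$ times the total length of $n$ shadow vertex paths; see [6] for further improvements. Combined with the upper bound theorem [11], this gives $O(n^{\lfloor m/2\rfloor+3/2}\log n)$ for fixed $m$, and about $2.598^m$ for $n=2m$. Those bounds concern other algorithms, but their division of the path into polarized segments underlies our approach. To our knowledge, the upper bounds above and the lower bounds for fixed $m\ge2$ are new.

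Section 2 contains the background and a lemma relating curvature to basic solutions. Section 3 proves the main results, and Section 4 discusses what remains open.

## 2 The Sonnevend curvature of the central path

We parametrize the path by the *time* $t=\log\mu$, and a dot means $d/dt$. Put $u=\dot s/s$ and $v=\dot x/x$, and let $\delta(t)$ be the Euclidean distance from $u(t)$ to $\{0,1\}^n$. Let $P$ be the orthogonal projection onto the row space of $A\,\mathrm{diag}(s)^{-1}$. Fix an optimal solution $(x^*,y^*,s^*)$, with value $\omega^*$. The following facts are standard [14, 17, 20].

**Proposition 2.1.**

1. We have $u=P\mathbf 1$, $u+v=\mathbf 1$, $u^Tv=0$ and $\kappa=\|uv\|^{1/2}\le\sqrt n$. Also $\mathcal K=\int\kappa\,dt$ and $\kappa^2\le\delta+\delta^2$.
2. If $t'\le t$, then $x(t')\le2n\,x(t)$ and $s(t')\le2n\,s(t)$. Also $s^*\le n\,s(t)$ and $x^*\le n\,x(t)$.
3. If $\theta\in\{0,1\}^n$, then $\|u-\theta\|^2=\sum_i\big((1-\theta_i)u_i+\theta_iv_i\big)$.
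4. With $Q=2P-I$ and $U=\mathrm{diag}(u)$, we have $\dot Q=QUQ-U$ and $\dot u=-Q(uv)$.

*Proof.* Part 1 follows by differentiating the central path equations. Part 2 follows from $x(t')^Ts(t)+x(t)^Ts(t')=n(e^t+e^{t'})$ and $x^{*T}s(t)+x(t)^Ts^*=ne^t$. Part 3 uses $\|u\|^2=\mathbf 1^Tu$. Part 4 follows from $\dot P=2PUP-UP-PU$. □

Adding the dual constraint $0\le1$ leaves $\kappa$ unchanged. So does adding a separate dual variable $y_0\ge0$ with objective term $-y_0$. Therefore
$$\Lambda(m,n)\le\Lambda(m,n+1),\qquad\Lambda(m,n)\le\Lambda(m+1,n+1).\tag{2}$$

For a basis $B$, let $x^B$ and $(y^B,s^B)$ be its basic solutions, feasible or not, and put $\gamma_B=c^Tx^B-\omega^*$. For $0<\epsilon\le1$ define
$$\mathcal A_\epsilon=\{t:\|u(t)v(t)\|_\infty\ge\epsilon\}.$$
The next proof uses volume sampling, as in [8].

**Lemma 2.2.** *Let $t\in\mathcal A_\epsilon$ and $\rho=12n^4/\epsilon$. There is a basis $B$ with*
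$$|x^B|\le\rho\,x(t),\qquad|s^B|\le\rho\,s(t),\qquad\rho^{-1}\le e^{-t}|\gamma_B|\le\rho.$$

*Proof.* After scaling, row operations and a translation of $y$, we may assume $t=0$, $x(t)=s(t)=c=\mathbf 1$ and $AA^T=I$. Choose $B$ at random with probability $\det(A_B)^2$.

Jacobi's formula [5] states that, for a positive diagonal matrix $D$, the vector $DA^T(ADA^T)^{-1}b$ is the average of the $x^B$ with weights $\det(A_B)^2\det D_B$. Multiply by $\mathbf 1^T$ and differentiate with respect to $D_{ii}$ at $D=I$. This gives
$$u_iv_i=\mathrm{Cov}(1_{i\in B},\gamma_B),$$
and hence $\mathbb E|\gamma_B|\ge\epsilon$.

By Cramer's rule and the Cauchy–Binet formula, $\mathbb E\|x^B\|^2\le n\|u\|^2$ and $\mathbb E\|s^B\|^2\le(m+1)\|v\|^2$. Thus $Z_B=1+\|x^B\|^2+\|s^B\|^2$ has mean at most $3n^2$, and some $B$ satisfies $|\gamma_B|\ge\epsilon Z_B/(3n^2)$. Since $0\le\omega^*\le n$, we also have $|\gamma_B|\le2n\sqrt{Z_B}$. Hence $\sqrt{Z_B}\le6n^3/\epsilon$, and the bounds follow. □

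## 3 Main results

### 3.1 Lower bounds

We write $u_p=\dot p/p$ for a slack $p$.

**Lemma 3.1.** *Suppose that each of three slacks $p,q,\zeta$ occurs at least $M$ times, and that $|u_\zeta-\sigma u_p-(1-\sigma)u_q|\le1/10$ for some $\sigma\in[1/3,2/3]$. Then $\kappa\ge M^{1/4}|u_p-u_q|/22$.*

*Proof.* Let $d$ be the largest distance from $u_p,u_q,u_\zeta$ to $\{0,1\}$. Then $\kappa\ge M^{1/4}d$. If $d\ge1/20$, then $|u_p-u_q|\le1+2d\le22d$. If $d<1/20$, then $u_p$ and $u_q$ are near the same integer, since otherwise $u_\zeta\in[0.18,0.82]$. In that case $|u_p-u_q|\le2d$. □

We construct the dual problem in (1) by a recursion modelled on [1] and on deformed products [4]. The objective is to minimize a variable $g$, subject to $g\ge0$. Each further variable has upper bounds that are nonnegative combinations of $1$ and earlier variables. Given $g$, setting each variable in turn to its smallest upper bound gives the *greedy point*.

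We maintain a pair $(p,q)$ of such combinations, starting from $(g,1)$. For a large parameter $T$, put
$$F_a=T^{-a/2}p+T^{a/2}q.$$
At the greedy point with $g=T^{\lambda_0}$, $\lambda_0\in[0,1]$, the number $\log_T(p/q)$ will converge uniformly as $T\to\infty$ to a continuous function $\lambda(\lambda_0)$. This function takes values in an interval $[0,h]$ and sweeps it from end to end $N$ times. Initially $h=N=1$. Two operations produce a new pair $(p',q')$.

- **Doubling.** Add a variable $p'$ with $p'\le p$ and $p'\le T^{h/2}q$, and let $q'$ be the form $T^{-h/2}p+q$. Then $\lambda'=\min(\lambda,h-\lambda)$ sweeps $[0,h/2]$ exactly $2N$ times.
- **$r$-folding.** Put $h'=h/r$. Add variables $p',q'\ge0$ with $p'\le T^{h'/2}F_{jh'}$ for even $j$ and $q'\le F_{jh'}$ for odd $j$, where $0\le j\le r$. In the limit, $\log_TF_a=\frac12\log_T(pq)+\frac12|\lambda-a|$. Hence $\lambda'=\mathrm{dist}(\lambda,2h'\mathbb Z)$, which sweeps $[0,h']$ exactly $rN$ times.

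For the final pair, add $M$ copies of $p\ge0$ and of $q\ge0$. Choose a finite set $\mathcal S\subset(0,h)$ and finish in one of two ways.

- **(E1)** Take $M=1$ and add the constraints $F_a\ge0$, $a\in\mathcal S$.
- **(E2)** Add a variable $\zeta$, the constraints $\zeta\le F_a$ for $a\in\mathcal S$, and $M$ copies of $\zeta\ge0$. Here we require $M\ge20\sqrt n$, where $n$ is the total number of constraints.

**Theorem 3.2.** *For $m\ge3$, $\Lambda(m,2m)\ge2^{m-7}$. For fixed $m$, $\Lambda(m,n)=\Omega(n^{(m+1)/2})$ if $m$ is odd, and $\Lambda(m,n)=\Omega(n^{m/2+1/4})$ if $m$ is even.*

*Proof.* We first show that $\mathcal K\ge N|\mathcal S|M^{1/4}/16$ for large $T$.

The constraints force every variable to lie between $0$ and its greedy value. Thus the level sets are bounded, and since the feasible set has an interior, the central path exists. The optimal value is $0$, so $g\le n\mu$ on the path. As $g$ has a nonnegative coefficient in every slack, stationarity in $g$ gives $g\ge\mu$. Hence $g$ passes through $[1,T]$.

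If $\tilde s$ is the slack vector of the greedy point with the same $g$, then $x^T\tilde s=n\mu$, so $\tilde s\le ns$. The final $p$ and $q$ are therefore within a factor $n$ of their greedy values. For large $T$ and each $a\in\mathcal S$, the ratio $T^{-a}p/q$ then crosses $[1/2,2]$ at least $N$ times. All these crossings occur in disjoint time intervals.

During a crossing, $\dot F_a/F_a=\sigma u_p+(1-\sigma)u_q$ with $\sigma\in[1/3,2/3]$. In case (E1), Lemma 3.1 applies with $\zeta=F_a$. In case (E2), stationarity in $\zeta$ reads
$$\frac M\zeta=\sum_{a'\in\mathcal S}\frac1{F_{a'}-\zeta}.$$
For large $T$ we have $F_{a'}\ge(n+1)F_a$ when $a'\ne a$, so $(F_a-\zeta)/F_a\le1/M$. Since $\|u\|_\infty\le\sqrt n$, it follows that $|\dot F_a/F_a-u_\zeta|\le2\sqrt n/M\le1/10$, and the lemma applies again. Each crossing contributes at least $M^{1/4}(\log4)/22\ge M^{1/4}/16$.

Now $m-3$ doublings and (E1) with $|\mathcal S|=1$ give size $(m-2,2m-2)$, and (2) yields the first claim. For the others, let $k=\lceil m/2\rceil$ and $r=\lfloor n/(k+4)\rfloor$. Use $k-1$ $r$-foldings and $|\mathcal S|=r$. Finish with (E1) if $m$ is odd, and with (E2) and $M=r$ if $m$ is even. For large $n$ there are at most $n$ constraints, and (2) applies. □

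### 3.2 An upper bound for all sizes

In this subsection all implied constants are absolute. Put
$$p=\tfrac14+\tfrac m{2n},\qquad q=1-p,\qquad H=(p^mq^{n-m})^{-1/2}.$$
Then $p,q\in[1/4,3/4]$. The inequality $\log(1+a)\ge a-a^2$ for $|a|\le1/2$ gives
$$(4/3)^{n/2}\le H\le2^{n/2}e^{-(n-2m)^2/(8n)}.\tag{3}$$

We shall attach two pairs of index sets to each curved part of the path, one for the primal and one for the dual problem. On average the four sets have at most $n+O(1)$ elements in total. Tuza's set-pair argument [16] then bounds the number of curved parts.

**Lemma 3.3.** *Let $I\subset N\subset\{1,\dots,n\}$, and let $L\subset\mathbb R^n$ be a subspace on which $\|z\|_\infty\le\|z_N\|_1$. For each $\xi\in\mathbb R^n$ there is $z\in L$ such that $z_{N\setminus I}=0$, $\|z\|_\infty\le2\|\xi\|_1$, and $\xi+z$ has at most $|N|-\dim L$ nonzero entries in $I$.*

*Proof.* Among the $z\in L$ with $z_{N\setminus I}=0$ and $\|(\xi+z)_I\|_1\le\|\xi_I\|_1$, choose one for which the support $I'$ of $(\xi+z)_I$ is smallest. If $|I'|>|N|-\dim L$, some nonzero $z'\in L$ vanishes on $N\setminus I'$. Moving along one of $\pm z'$ does not increase the $\ell_1$-norm and eventually shrinks the support, a contradiction. Finally, $\|z\|_\infty\le\|z_I\|_1\le2\|\xi\|_1$. □

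Given $\epsilon$, put $\rho=12n^4/\epsilon$ and $R=\rho^{12}$. An index $i$ *moves* on $[t^-,t^+]$ if $x_i(t^+)\ge Rx_i(t^-)$ and $s_i(t^+)\ge Rs_i(t^-)$.

**Lemma 3.4.** *Let $[t_k^-,t_k^+]$, $0\le k\le K$, be intervals of length at least $2\log R$, on each of which at least $j\ge0$ indices move. Suppose that for $1\le k\le K$ there is $t_k\in\mathcal A_\epsilon$ with $t_{k-1}^+\le t_k\le t_k^-$. Then $K\le n+10H(3/4)^{j/2}$.*

*Proof.* Define
$$N_k=\{i:x_i(t_k^+)<Rx_i(t_k^-)\},\qquad N_k'=\{i:s_i(t_k^+)<Rs_i(t_k^-)\}.$$
These sets are disjoint, and their union misses at least $j$ indices. Put $d_k=(x(t_k^-)x(t_k^+))^{1/2}$, and let $W_k$ be a basis of $A_k=A\,\mathrm{diag}(d_k)$ with largest absolute determinant.

The tableau of $W_k$ has entries in $[-1,1]$. Its fundamental kernel vectors indexed by $N_k\setminus W_k$ span a subspace $L_k\subset\ker A_k$. Its rows indexed by $N_k\cap W_k$ span a subspace $L_k^*$ of the row space of $A_k$. Both subspaces satisfy the hypothesis of Lemma 3.3 with $N=N_k$.

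Fix $k\ge1$ and take $B$ from Lemma 2.2 at time $t_k$. We use Proposition 2.1(2) throughout.

*A sparse primal solution.* We have $|x^B|\le2n\rho\,d_k$. Apply Lemma 3.3 to $L_k$, $\xi=x^B/d_k$ and $I=N_k\cap B$, and put $\tilde x_k=x^B+d_kz$. Then $A\tilde x_k=b$ and $|\tilde x_k|\le6n^2\rho\,d_k$. The support $F_k$ of $\tilde x_k$ within $N_k$ lies in $B$, and $|F_k|\le|N_k\cap W_k|$. Since $d_k\le\sqrt{2n}\,x(t_k^+)$ everywhere and $d_k\le\rho^{-6}x(t_k^+)$ outside $N_k$,
$$|\tilde x_k|/x(t_k^+)\le\rho^2\ \text{ everywhere},\qquad|\tilde x_k|/x(t_k^+)\le\rho^{-4}\ \text{ outside }F_k.\tag{4}$$

*A sparse dual direction.* The vector $h=(s^*-s^B)/\gamma_B$ satisfies $h^Tx=1$ whenever $Ax=b$. Moreover $|h|\le2\rho^2/x(t_k)$, so $d_{k-1}|h|\le4n\rho^2$. Apply Lemma 3.3 with
$$L=\{z\in L_{k-1}^*:(z/d_{k-1})^Tx^*=0\},\qquad\xi=d_{k-1}h,\qquad I=N_{k-1}\setminus B,$$
and put $\tilde h_k=h+z/d_{k-1}$. Then $\tilde h_k^Tx=1$ whenever $Ax=b$, and $d_{k-1}|\tilde h_k|\le12n^2\rho^2$. The support $G_k$ of $\tilde h_k$ within $I$ satisfies $|G_k|\le|N_{k-1}\setminus W_{k-1}|+1$.

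On $N_{k-1}\cap B$ we have $\tilde h_k=s^*/\gamma_B$, so $|\tilde h_k|\,x(t_{k-1}^-)\le n\rho R^{-2}$ there. Also $x(t_{k-1}^-)\le\sqrt{2n}\,d_{k-1}$ everywhere, and $x(t_{k-1}^-)\le\rho^{-6}d_{k-1}$ outside $N_{k-1}$. Hence
$$|\tilde h_k|\,x(t_{k-1}^-)\le\rho^3\ \text{ everywhere},\qquad|\tilde h_k|\,x(t_{k-1}^-)\le\rho^{-3}\ \text{ outside }G_k.\tag{5}$$

*Counting.* By construction $F_k\cap G_k=\emptyset$. If $l\ge k+2$, then $F_k\cap G_l\ne\emptyset$. Otherwise (4), (5) and $x(t_k^+)\le2n\,x(t_{l-1}^-)$ would give $1=\tilde h_l^T\tilde x_k\le2n^2/\rho<1$.

Form a random set by including each index independently with probability $p$. The events that it contains $F_k$ and avoids $G_k$ are pairwise disjoint for $k$ of the same parity. Therefore
$$\sum_kp^{|F_k|}q^{|G_k|}\le2.$$

Now exchange the primal and dual problems. Bases are replaced by their complements, $N_k$ by $N_k'$, and $d_k$ by a multiple of $1/d_k$. The kernel and row space of $A_k$ are exchanged, so the complement of $W_k$ has the same tableau property. We obtain sets with
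$$|F_k'|\le|N_k'\setminus W_k|,\qquad|G_k'|\le|N_{k-1}'\cap W_{k-1}|+1,\qquad\sum_kq^{|F_k'|}p^{|G_k'|}\le2.$$

The $2K$ terms of the two sums have geometric mean at most $2/K$. Their product is at least
$$(pq)^K\prod_{k=0}^Kp^{|(N_k\cup N_k')\cap W_k|}\,q^{|(N_k\cup N_k')\setminus W_k|}\ge(pq)^KZ^{K+1},$$
where $Z=H^{-2}(4/3)^j\ge4^{-n}$. If $K\ge n$, this yields $(2/K)^2\ge3Z/64$, so $K\le10Z^{-1/2}$. □

**Theorem 3.5.** *For all $1\le m<n$, we have $\Lambda(m,n)=O\big(2^{n/2}e^{-(n-2m)^2/(8n)}\log n\big)$.*

*Proof.* By Lemma 3.4 with $j=0$, the set $\mathcal A_\epsilon$ contains $O(H)$ points at mutual distances at least $2\log R$. Its measure is therefore $O(H\log(n/\epsilon))$. Integrating over level sets gives
$$\int\min(\kappa,2)\,dt=O(H\log n),\qquad\int\min(\|uv\|_\infty,1/n)\,dt=O(H\log n/n).\tag{6}$$
Where $\kappa>2$, we have $\delta>1$ and $\kappa\le2\delta^2$. By (3), it remains to show $\int\delta^2dt=O(H\log n)$ on every compact interval.

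Take $\epsilon=1/n$. Call a compact interval *$i$-full* if it meets $\mathcal A_\epsilon$ and has a subinterval over which $x_i$ and $s_i$ both grow by a factor at least $4n^2R$. Then $i$ moves on the whole interval, whose length is at least $2\log R$.

Consider the intervals that are full for at least $j\ge1$ indices. In a disjoint family of them, use alternate members to supply the intervals and the times of Lemma 3.4. This shows that the family has $O(n+H(3/4)^{j/2})$ members. For intervals, the piercing number equals the packing number. So some set $T_j$ of that size meets all intervals that are full for at least $j$ indices. Put $T_{n+1}=\emptyset$.

For each $i$, take a largest family of disjoint $i$-full intervals, and let $D_i$ be its size. Charge each member to a point where it meets $T_j$, with $j$ as large as possible. Members charged to the same point of $T_j$ belong to different indices. Their union is an interval that is full for all these indices and misses $T_{j+1}$, so there are at most $j$ of them. Hence
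$$\sum_iD_i\le\sum_jj\,|T_j|=O(H).$$

For each $i$, cut the time interval at $D_i$ points that pierce all $i$-full intervals. On each open piece, one of the following holds.

- One of $x_i,s_i$ grows over the piece by a factor at most $4n^2R$. Put $\theta_i=1$ or $\theta_i=0$, respectively. The integral of $(1-\theta_i)u_i+\theta_iv_i$ over the piece is at most $\log(4n^2R)$.
- The piece misses $\mathcal A_\epsilon$. Let $\theta_i(t)\in\{0,1\}$ be nearest to $u_i(t)$. The same integrand is at most $2|u_iv_i|\le2\min(\|uv\|_\infty,1/n)$.

Proposition 2.1(3) and (6) now give $\int\delta^2dt\le\int\|u-\theta\|^2dt=O(H\log n)$. □

### 3.3 Fixed odd dimension

From now on $m$ is fixed, $n$ is large, and implied constants may depend on $m$. We first show that $\int\delta^2$ controls the curvature even where $\delta$ is small.

**Proposition 3.6.** *On every compact time interval, $\int\kappa\,dt=O(1+\int\delta^2dt)$.*

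*Proof.* Let $\delta_0$ be a small absolute constant. Consider first an interval on which $\delta<2\delta_0$. There the nearest point $\theta\in\{0,1\}^n$ is constant. Put
$$\xi=u-\theta,\quad X=\mathrm{diag}(\xi),\quad\Sigma=\mathrm{diag}(\mathbf 1-2\theta),\quad G=-Q\Sigma,\quad\chi=\tfrac12\|G-G^T\|_F.$$
The matrix $G$ is orthogonal, and Proposition 2.1(4) gives
$$\dot\xi=G\xi+Q\xi^2,\qquad\dot G=\tfrac12(G^2-I)-(QXQ-X)\Sigma.$$
In particular $|\dot\delta|\le2\delta$, so we may assume that $\delta$ never vanishes.

Since $\|Q\Sigma Q-\Sigma\|_F=2\chi$, taking traces gives
$$\tfrac d{dt}\mathrm{tr}\,G\le-\chi^2+2\delta\chi\le-\chi^2/2+2\delta^2.$$
As $\mathrm{tr}\,G=\mathrm{tr}\,\Sigma-2\,\mathrm{tr}(P\Sigma)$ varies by at most $4m$, we get $\int\chi^2\le8m+4\int\delta^2$.

Let $\varphi=\xi^TG\xi$, so that $|\varphi|\le\delta^2$. Using $\xi^TG^2\xi\ge(1-2\chi^2)\delta^2$, we find
$$\dot\varphi\ge\delta^2(2-3\chi^2-O(\delta)),\qquad\delta\dot\delta=\varphi+O(\delta^3).$$
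Therefore, for small $\delta_0$,
$$\tfrac d{dt}(\varphi\,\delta^{-3/2})\ge\delta^{1/2}\big(\tfrac14-3\chi^2\big).$$
Since $|\varphi\,\delta^{-3/2}|\le1$ and $\kappa\le\sqrt{2\delta}$, the claim holds on this interval.

In general, consider the maximal intervals with $\delta<2\delta_0$ that contain a point with $\delta\le\delta_0$. Unless it is the whole time interval, each of them spends time at least $1/4$ in $\{\delta\ge\delta_0\}$. Their number is thus $O(1+\int\delta^2)$. Outside them, $\kappa=O(\delta^2)$. □

We now homogenize the dual problem. For $z=(y,\tau)\in\mathbb R^{m+1}$ define the linear forms
$$\ell(z)=\tau c-A^Ty,\qquad\tau(z)=\tau,\qquad g(z)=\tau\omega^*-b^Ty.$$
Let $\mathcal C=\{z:\ell(z)\ge0,\ \tau\ge0\}$. Then $g\ge0$ on $\mathcal C$. Put $z(t)=(y(t),1)$ and, at time $t$, put $\zeta(z)=\ell(z)/s(t)$. From $Ax=b$ and $A\dot x=0$ we obtain
$$\mathbf 1^T\zeta(z)=e^{-t}g(z)+\pi(t)\tau(z),\qquad v^T\zeta(z)=\|v\|^2\tau(z),\tag{7}$$
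where $\pi(t)=e^{-t}(c^Tx(t)-\omega^*)\in[0,n]$.

Since $\kappa(t)$ depends continuously on the data, Fatou's lemma allows us to assume that the data are generic. Then $b\neq0$, and $\mathcal C$ is the cone over a simple $m$-polytope with at most $n+1$ facets. By the upper bound theorem [11], it has $O(F)$ extreme rays, where $F=n^{\lfloor m/2\rfloor}$.

**Theorem 3.7.** *For fixed $m$, $\Lambda(m,n)=O(n^{\lfloor m/2\rfloor+1})$. In particular, $\Lambda(m,n)=\Theta(n^{(m+1)/2})$ for odd $m$.*

*Proof.* Call $\log(g/\tau)\in[-\infty,\infty]$ the *level* of a ray. Let $d(t)$ be the distance from $t$ to the nearest level of an extreme ray. The function $Y(t)=e^{-t}g(z(t))$ lies in $[0,n]$ and satisfies $\dot Y=\|u\|^2-Y$.

Write $z(t)=z^0+z^1$, where $z^0$ is a nonnegative combination of extreme rays of level at most $t$, and $z^1$ of the others. Then $e^{-t}g(z^0)\le e^{-d}$ and $\tau(z^1)\le ne^{-d}$. Put $\theta=\zeta(z^1)\in[0,1]^n$. By (7), both $\mathbf 1^T\theta$ and $u^T\theta$ equal $Y+O(n^2e^{-d})$. Hence
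$$\tfrac12\delta^2\le\|u-\theta\|^2+\sum_i\theta_i(1-\theta_i)=\dot Y+O(n^2e^{-d}).$$
The set $\{d\ge2\log n\}$ consists of $O(F)$ intervals. On each of them $\int\delta^2=O(n)$, so $\int\kappa=O(n)$ by Proposition 3.6. Its complement has measure $O(F\log n)$, and $\kappa\le\sqrt n$ there. The matching lower bound is Theorem 3.2. □

### 3.4 Fixed even dimension

Let $m=2k$, so $F=n^k$. We must save a factor $n^{3/4}$ over Theorem 3.7. We shall call each time either straight or bent. At straight times, $\kappa$ is controlled by a count of constraints. At bent times we use $\kappa\le n^{1/4}\|u\|_\infty^{1/2}$ and bound the length of the path.

Write $a\lesssim a'$ if $a\le n^{C}a'$ with $C$ depending only on $m$. Let $w=C_1\log n$, where $C_1$ is chosen last and sufficiently large. The letter $\eta$ denotes any quantity with $|\eta|\lesssim e^{-w}$.

Define the norm $\|z\|_t=\max(|\tau(z)|,\|\zeta(z)\|_\infty)$, with unit ball $E_t$. By (7), $e^{-t}|g(z)|\le2n\|z\|_t$ for all $z$, and $\|z\|_t\le2n\max(\tau(z),e^{-t}g(z))$ on $\mathcal C$. By Proposition 2.1(2),
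$$\|z\|_t\le2n\|z\|_{t'},\qquad e^{t'}\|z\|_{t'}\le2n\,e^t\|z\|_t\qquad(t'\le t).\tag{8}$$

Barycentric subdivision splits $\mathcal C$ into $O(F)$ simplicial cones. At time $t$, normalize the generators of such a cone $\Delta$ by $\max(\tau,e^{-t}g)=1$. Call $\Delta$ *fat* at $t$ if the coordinates of every $z$ in this basis have $\ell_1$-norm at most $\rho_0\|z\|_t$, where $\rho_0=n^{3m+2}$.

The levels of the generators cut the time axis into at most $m+2$ intervals. Within each of these intervals, the convex hull of the fat times is called a *span* of $\Delta$. There are $O(F)$ spans in total.

A span determines a splitting $\mathbb R^{m+1}=V^0\oplus V^1$, written $z=z^0+z^1$. The generators of low level, scaled to $\tau=1$, form a basis of $V^0$. Those of high level, scaled to $g=1$, form a basis of $V^1$. Let $|\cdot|$ be the $\ell_1$-norm in these bases. Throughout the span,
$$\|z\|_t\lesssim|z^0|+e^{-t}|z^1|\lesssim\|z\|_t.\tag{9}$$
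The first inequality holds because the normalized generators have norm at most $2n$. For the second, use (8) with a later fat time for $z^0$ and an earlier fat time for $z^1$.

Let $\alpha_i$ and $\beta_i$ be the largest values of $\ell_i$ on the basis vectors of $V^0$ and $V^1$, respectively, with value $0$ for an empty basis. The dual norm of $\ell_i$ with respect to $\|\cdot\|_t$ is $s_i(t)$. So on the span,
$$s_i(t)\lesssim\alpha_i+e^t\beta_i\lesssim s_i(t).\tag{10}$$
A span is *deep* at $t$ if it contains $[t-2w,t+2w]$. Applying (9) at $t\pm2w$ then gives
$$|\tau(z^1)|+e^{-t}|g(z^0)|\lesssim e^{-2w}\|z\|_t.\tag{11}$$
An index $i$ is *mixed* at $t$ if $e^{-w}\alpha_i\le e^t\beta_i\le e^w\alpha_i$ for some span that is deep at $t$. Let $r(t)$ be the number of mixed indices.

**Lemma 3.8.** $\int r(t)\,dt=O(F\log n)$.

*Proof.* Let $i$ be mixed at $t$. One of $V^0,V^1$ has dimension at most $k$. Suppose first that it is $V^1$, and put $N=\{j:\alpha_j\le e^{t+w}\beta_j\}$, which contains $i$. Consider the problem
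$$\max\{\ell_i(z):z\in V^1,\ g(z)=1,\ \ell_j(z)\ge0\ (j\in N)\}.$$
For $z\in V^1$ and $j\notin N$, (9) and (10) give $|\zeta_j(z)|\lesssim e^{-w}\|z\|_t$. By (7) and (11), every feasible $z$ thus has $\|z\|_t\le2e^{-t}$, and so $|z|\lesssim1$.

The basis vectors of $V^1$ are feasible, so the optimal value is positive. LO duality gives an optimal $\hat z$, a set $I\subset N\setminus\{i\}$ with $|I|\le k-1$, and numbers $\xi_j\ge0$ such that $\ell_I(\hat z)=0$ and
$$f:=g-\sum_{j\in I\cup\{i\}}\xi_j\ell_j\quad\text{vanishes on }V^1.$$
Evaluation at the basis vectors gives $\xi_j\beta_j\le1$, hence $\xi_j\alpha_j\le e^{t+w}$. Therefore $|f(z)|\lesssim e^{t+w}|z^0|$ for every $z$.

Suppose that the same $i$ and $I$ arise at a time $t'\ge t+3w$, with data $\hat z',\alpha_i',\beta_i'$. By (8) and (9),
$$|(\hat z')^0|\lesssim\|\hat z'\|_{t+2w}\lesssim e^{-t-2w},$$
so $f(\hat z')=\eta$. By (10) and Proposition 2.1(2),
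$$1/\beta_i\lesssim x_i(t+w)\lesssim x_i(t'-2w)\lesssim e^{-w}/\beta_i'.$$
Thus $\xi_i\ell_i(\hat z')\lesssim\beta_i'/\beta_i\lesssim e^{-w}$. It follows that $1=g(\hat z')=f(\hat z')+\xi_i\ell_i(\hat z')=\eta$, which is impossible. So the times belonging to one pair $(i,I)$ lie in an interval of length $3w$.

If $\dim V^0\le k$, exchange $V^0$ with $V^1$, $\tau$ with $g$, and $\alpha$ with $\beta$, and reverse time. The feasible points, now normalized by $\tau(z)=1$, satisfy $\|z\|_t\le2n$ by (7). The rest is unchanged, with $s_i$ in place of $x_i$. In both cases there are $O(n^k)$ pairs $(i,I)$. □

Put $M(t)=z(t)+\frac15E_t\subset\mathcal C$. Call $t$ *straight* if at least a quarter of the volume of $M(t)$ lies in cones having a span that is deep at $t$. Otherwise call $t$ *bent*.

**Lemma 3.9.** *At straight times, $\kappa(t)\le O(r(t))+n^{-m-1}$.*

*Proof.* Fix one deep span and its splitting. We first show that
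$$\|z^1\|_t=O(\|z\|_t)\quad\text{for all }z.\tag{12}$$
Suppose that $z\in M(t)$ lies in some cone with a deep span, and let $z=z_-+z_+$ be its decomposition for that span. Both parts lie in $\mathcal C$, so their norms are at most $6/5$. By (9) for that span, $\|z_-\|_{t-2w}\lesssim1$ and $\|z_+\|_{t+2w}\lesssim e^{-2w}$. By (9) for the fixed span, $\|(z_-)^1\|_t$ and $\|(z_+)^0\|_t$ are then both $\lesssim e^{-2w}$. Hence $\|z^1\|_t\le2$.

The symmetric convex set $\{z\in2E_t:\|z^1\|_t\le2\}$ therefore has at least a constant fraction of the volume of $2E_t$. Such a set contains a constant multiple of $E_t$, which proves (12).

Now put $\theta=\zeta(z(t)^1)$, $z=\dot z(t)-z(t)^1$ and $D=\|u-\theta\|$. Then $\zeta(z)=u-\theta$. By (11), $\tau(z)=\eta$, so $\|z\|_t\le D+|\eta|$. By (7) and (11), both $v^T\zeta(z)$ and $\mathbf 1^T\zeta(z^0)$ are of the form $\eta$. Thus
$$D^2=(\mathbf 1-\theta-v)^T\zeta(z)=\eta+\sum_i\big((1-\theta_i)\zeta_i(z^1)-\theta_i\zeta_i(z^0)\big).$$
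If $i$ is not mixed, (9) and (10) show that either $\theta_i$ and $\zeta_i(z^1)$, or $1-\theta_i$ and $\zeta_i(z^0)$, are both of the form $\eta$. If $i$ is mixed, then $\theta_i=O(1)$ and its term is $O(D+|\eta|)$, by (12).

Hence $D\le O(r)+|\eta|^{1/2}$, and $\theta$ is within $O(\sqrt r)+|\eta|$ of $\{0,1\}^n$. So $\delta\le O(r)+|\eta|^{1/2}$. Since $r$ is an integer, the claim follows from $\kappa^2\le\delta+\delta^2$. □

The sets $M(t)$ are Macbeath regions. We count them by a volume argument on flag simplices, in the spirit of Vernicos and Walsh [18].

**Lemma 3.10.** *The bent times have measure $O(F\log n)$. Any disjoint family of sets $M(t)$ with $t$ bent has $O(F\log^{m+1}n)$ members.*

*Proof.* Fix $t$ and normalize volume by $\mathrm{vol}\,E_t=1$. Let $\lambda_0,\dots,\lambda_m$ be the coordinates in the normalized generators of a cone $\Delta$. On $M(t)\cap\Delta$ they lie in $[0,3n]$. The generators span a parallelepiped of volume $O(n^{m+1})$. If $\Delta$ is not fat, this volume is $O(n^m/\rho_0)$ by Cramer's rule.

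Discard the cones that are not fat, and the points with some $\lambda_j<1/\rho_0$. This removes volume $O(Fn^{2m+1}/\rho_0)=o(1)$ from $M(t)$. If $t$ is bent, at least half of $M(t)$ therefore consists of remaining points in cones whose span through $t$ has an endpoint $t^*$ within $2w$ of $t$. There are $O(F)$ endpoints, which proves the first claim.

In the coordinates normalized at $t^*$, these points lie in the box $e^{-2w}/\rho_0\le\lambda_j\le3ne^{2w}$. On each cone define the measure $\nu=\prod_jd\lambda_j/\lambda_j$, which does not depend on the normalization. The union of the $O(F)$ boxes has $\nu$-measure $O(F\log^{m+1}n)$.

At $z\in M(t)\cap\Delta$, the density of $\nu$ is the reciprocal volume of the parallelepiped $\Delta\cap(z-\Delta)$. This parallelepiped lies in $\frac65E_t$, so the density is at least $(5/6)^{m+1}$. Each bent $M(t)$ thus meets the union of the boxes in $\nu$-measure $\Omega(1)$. □

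The last ingredient combines Taylor approximation with Bézout's theorem, as in [19]. Bézout's theorem was applied to central paths in [7].

**Lemma 3.11.** *For every $t$, the integral of $\|u(t')\|_\infty$ over $\{t':\|z(t')-z(t)\|_t\le1/2\}$ is $O(\log^{m-1}n)$.*

*Proof.* Use coordinates $\xi\in\mathbb R^m$ centered at $y(t)$, and write $s_i/s_i(t)=1-a_i^T\xi$. By John's theorem we may choose them so that
$$\|\xi\|/\sqrt m\le\max_i|a_i^T\xi|\le\|\xi\|.$$
After a rotation, $\xi_1$ is proportional to the change in the objective, which is strictly monotone along the path. The path is then a graph $\gamma(\xi_1)$ satisfying $\partial_2\phi=\dots=\partial_m\phi=0$, where $\phi=-\sum_i\log(1-a_i^T\xi)$. The integral is at most twice the Euclidean length of the part of $\gamma$ with $\max_i|a_i^T\xi|\le1/2$.

On $\Omega=\{\max_i|a_i^T\xi|\le3/4\}$ we have $\nabla^2\phi\succeq I/(4m)$, and the second and third derivatives of $\phi$ are $O(n)$. Truncating the logarithmic series at degree $D=O(\log n)$ gives a polynomial $\psi$ whose first and second derivatives are within $n^{-3}$ of those of $\phi$ on $\Omega$.

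For each relevant $\xi_1$, strong convexity gives a unique point $\tilde\gamma(\xi_1)\in\Omega$ with $\partial_2\psi=\dots=\partial_m\psi=0$. It lies within $O(n^{-3})$ of $\gamma(\xi_1)$. Implicit differentiation gives $\|\tilde\gamma'-\gamma'\|=O(1/n)$, so the two lengths differ by $O(1)$.

By Bézout's theorem, $\tilde\gamma$ meets any hyperplane $\xi_j=\text{const}$ transversally at most $D^{m-1}$ times. Integrating over the constant, which has bounded range, shows that each coordinate of $\tilde\gamma$ has total variation $O(D^{m-1})$. □

**Theorem 3.12.** *For fixed even $m$, $\Lambda(m,n)=O(n^{m/2+1/4}\log^{m+1}n)$.*

*Proof.* There are at most $n^m$ bases. By Lemma 2.2, the set $\{\kappa\ge\epsilon\}$ therefore has measure $O(n^m\log(n/\epsilon))$ for $\epsilon\le1$. Hence $\int\min(\kappa,n^{-m-1})\,dt=O(1)$. With Lemmas 3.8 and 3.9, the straight times contribute $O(F\log n)$.

Choose a maximal disjoint family of sets $M(t)$ with $t$ bent. For every bent $t'$, the set $M(t')$ meets a member $M(t)$. This implies $s(t')/s(t)\in[2/3,3/2]^n$, so $\|z(t')-z(t)\|_t\le1/2$. Lemmas 3.10 and 3.11 give $\int_{\rm bent}\|u\|_\infty\,dt=O(F\log^{2m}n)$.

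Finally, $\kappa^2\le\sqrt n\,\|u\|_\infty$. By the Cauchy–Schwarz inequality and Lemma 3.10,
$$\int_{\rm bent}\kappa\,dt\le n^{1/4}\,O(F\log n)^{1/2}\,O(F\log^{2m}n)^{1/2}.\qquad\square$$

### 3.5 The Klee–Walkup reduction

**Corollary 3.13.** *There is an absolute constant $C$ such that the following hold for $1\le m<n$ and $n\ge6$.*

1. *With $\overline m=\max(m,n-m)$,*
$$\Lambda(\overline m,2\overline m)\ge\frac{2^{|n-2m|/2}}{C\log n}\,\Lambda(m,n).$$
2. *We have $\Lambda(m,n)\le\Lambda(\overline m,2\overline m)$ for every integer $\overline m\ge n/2+\log_2\log n+C$. For $m=\lfloor n/2\rfloor$, this inequality fails whenever $1\le\overline m\le n/2-\log_2\log n-C$.*
3. *If $m$ maximizes $\Lambda(\cdot,n)$, then $|n-2m|\le C\sqrt{n\log\log n}$.*

*Moreover, for fixed $m$ and $n\to\infty$,*
$$\frac{\Lambda(m+1,n+1)}{\Lambda(m,n)}=\begin{cases}n^{1/4+o(1)}&\text{if $m$ is odd},\\ n^{3/4+o(1)}&\text{if $m$ is even}.\end{cases}$$

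*Proof.* For parts 1–3, compare Theorem 3.5 with $\Lambda(\overline m,2\overline m)\ge2^{\overline m-7}$. In parts 2 and 3, use also $\Lambda(\lfloor n/2\rfloor,n)\ge2^{\lfloor n/2\rfloor-7}$, which follows from (2). The last statement follows from Theorems 3.2, 3.7 and 3.12. □

## 4 Conclusions and further remarks

Mut and Terlaky suggested that the hardest LO problems occur when $n=2m$. For Sonnevend's curvature, Theorems 3.2 and 3.5 confirm this among problems with the same number of variables, up to a factor $O(\log n)$. The duality $\Lambda(m,n)=\Lambda(n-m,n)$ also transfers the results for fixed $m$ to fixed $n-m$.

Our inequalities compare worst cases, whereas the construction in [13] transforms an individual problem. Part 1 of Corollary 3.13 supersedes their additive gain only when $|n-2m|$ exceeds $2\log_2\log n$ by a constant.

We do not know whether the logarithmic factors in Theorems 3.5 and 3.12 can be removed. The exponential growth rate of $\Lambda(m,n)$ when $m/n$ tends to a limit in $(0,1)$ other than $1/2$ is also not determined here.

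## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.* 2, 2018.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura, L. A. Végh. Interior point methods are not worse than simplex. *SIAM J. Comput.*, 2025. arXiv:2206.08810.

[3] X. Allamigeon, S. Gaubert, N. Vandame. No self-concordant barrier interior point method is strongly polynomial. *STOC*, 2022. arXiv:2201.02186.

[4] N. Amenta, G. M. Ziegler. Deformed products and maximal shadows of polytopes. *Contemp. Math.* 223, 1999.

[5] A. Ben-Tal, M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* 139, 1990.

[6] D. Dadush, H. Ma, B. Natura, L. A. Végh. Trust region interior point methods: optimal $\ell_2$- and faster wide-neighborhood path following. 2026.

[7] J.-P. Dedieu, G. Malajovich, M. Shub. On the curvature of the central path of linear programming theory. *Found. Comput. Math.* 5, 2005.

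[8] M. Dereziński, M. K. Warmuth. Unbiased estimates for linear regression via volume sampling. *NeurIPS*, 2017.

[9] A. Deza, T. Terlaky, Y. Zinchenko. A continuous $d$-step conjecture for polytopes. *Discrete Comput. Geom.* 41, 2009.

[10] V. Klee, D. W. Walkup. The $d$-step conjecture for polyhedra of dimension $d<6$. *Acta Math.* 117, 1967.

[11] P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika* 17, 1970.

[12] R. D. C. Monteiro, T. Tsuchiya. A strong bound on the integral of the central path curvature and its relationship with the iteration-complexity of primal-dual path-following LP algorithms. *Math. Program.* 115, 2008.

[13] M. Mut, T. Terlaky. An analogue of the Klee–Walkup result for Sonnevend's curvature of the central path. Preprint, 2013; *J. Optim. Theory Appl.* 169, 2016.

[14] G. Sonnevend, J. Stoer, G. Zhao. On the complexity of following the central path of linear programs by linear extrapolation II. *Math. Program.* 52, 1991.

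[15] J. Stoer, G. Zhao. Estimating the complexity of a class of path-following methods for solving linear programs by curvature integrals. *Appl. Math. Optim.* 27, 1993.

[16] Zs. Tuza. Inequalities for two set systems with prescribed intersections. *Graphs Combin.* 3, 1987.

[17] S. A. Vavasis, Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.* 74, 1996.

[18] C. Vernicos, C. Walsh. Flag-approximability of convex bodies and volume growth of Hilbert geometries. arXiv:1809.09471.

[19] Y. Yomdin. Volume growth and entropy. *Israel J. Math.* 57, 1987.

[20] G. Zhao. Representing the space of linear programs as the Grassmann manifold. *Math. Program.* 121, 2010.
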